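\documentclass[conference]{IEEEtran}
\usepackage{amssymb,amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\eq}{\triangleq}
\newcommand{\F}{{\mathcal F}}
\newcommand{\G}{{\mathcal G}}
\renewcommand{\S}{{\mathcal S}}
\newcommand{\E}{{\mathsf E}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\title{A Criterion for Optimal Multistage Group Testing with Monotone Test Rules}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
In group testing one looks for at most $s$ defects in the set $[t]=\{1,\ldots,t\}$ by testing its subsets. We study the noiseless model in which the outcome is an arbitrary monotone Boolean function (a rule) of which defects the subset contains. The number $s$ is fixed, strategies are deterministic, and tests are counted in the worst case. For every known rule we construct a strategy with $s\log_2t+O(1)$ tests and $O(s\log s)$ stages. This covers threshold testing without a gap and learning a hidden hypergraph of bounded size. Next, let the rule be an unknown member of a given family of rules with $s$ essential arguments. We prove that $s\log_2t(1+o(1))$ tests suffice in a bounded number of stages if and only if all rules of the family have the same critical probability.
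\end{abstract}

\section{Introduction}

In classical group testing a pool $T\subseteq[t]$ is positive when it contains a defect. In other search problems a pool is positive when it contains enough defects, or all members of some defective complex. These are instances of one model. Call a monotone function $f:\{0,1\}^s\to\{0,1\}$ a \textit{rule} if it depends on all its arguments. For a tuple $x=(x_1,\ldots,x_s)$ of distinct defects, the outcome of the test $T$ is
$$
F_{f,x}(T)\eq f\bigl(1_T(x_1),\ldots,1_T(x_s)\bigr).
$$

We are given a nonempty family $\F$ of rules and have to determine an unknown function $F$. It is either $F_{f,x}$ with $f\in\F$, or any monotone function of $T$ that depends on fewer than $s$ elements (which are again called defects). In a \textit{$p$-stage} strategy the tests form $p$ batches, and each batch is chosen from the outcomes of the earlier ones. Let $N_p(t,\F)$ be the least worst-case number of tests of a deterministic $p$-stage strategy. For fixed $s$ the information bound is $\log_2\binom ts=s\log_2t-O(1)$. We ask for which $\F$ it is attained with $p$ independent of $t$.

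\subsection{Previous results}

Most is known for the disjunction, i.e., for the classical model \cite{DH}. One stage requires $\Omega(s^2\log t/\log s)$ tests \cite{DR}, whereas $O(s\log t)$ tests suffice in two stages \cite{BGV}. D'yachkov, Vorobyev, Polyanskii and Shchukin \cite{DVPS} reached the information bound asymptotically for $s=2$ in four stages. They test a concatenated code and use one of its layers to colour the elements so that the defects get different colours. For general $s$ they use $(2s-1)\log_2t(1+o(1))$ tests. Vorobyev reached the bound for $s=2$ in two stages \cite{V19} and for $s=3$ in five stages \cite{V20}, and asked about larger $s$. If a small error probability is allowed, one stage is enough \cite{M}.

Other rules arise in threshold testing \cite{D06} and in learning a hidden hypergraph \cite{AC,ABM}. For hypergraphs with at most $m$ edges of size at most $\ell$, the optimal number $m\ell\log_2t(1+o(1))$ of tests was obtained in \cite{DVPS2} by a strategy with order $\log t$ stages. Damaschke \cite{D00,D03} showed that any monotone function with $s$ relevant variables can be learned with $O(2^s+s\log t)$ tests in $O(s)$ stages. He also showed that some such functions require $\Omega(s)$ stages at this order of tests.

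\subsection{Summary of the results}

Throughout, $s\ge2$ is fixed and $O(1)$ denotes a quantity bounded in terms of $s$ only.

\begin{theorem}\label{known}
There is an absolute constant $c$ such that for every rule $f$ and every $p\ge cs\log_2s$,
$$
N_p(t,\{f\})=s\log_2t+O(1).
$$
\end{theorem}

The disjunction and the threshold functions are special cases. So is learning a hypergraph with at most $m$ edges of size at most $\ell$, none containing another. Indeed, put $s=m\ell$. Such a hypergraph either covers fewer than $s$ vertices or consists of $m$ disjoint edges of size $\ell$, and the latter case is a single rule. Thus $m\ell\log_2t+O(1)$ tests suffice in a bounded number of stages. For the worst rule, the number of stages in Theorem~\ref{known} is optimal up to the factor $\log s$ (Section~\ref{Low}).

The \textit{critical probability} of $f$ is the unique $w\in(0,1)$ such that $f$ equals $1$ with probability $1/2$ when its arguments are independent and equal $1$ with probability $w$. Our main result says that this single number decides the question.

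\begin{theorem}\label{main}
Let $\F$ be a family of rules with $s$ arguments.
\begin{enumerate}
\item If all rules of $\F$ have the same critical probability, then $N_p(t,\F)=s\log_2t+O(1)$ for some $p=p(s)$.
\item Otherwise there is $K=K(s)$ such that for all $p$,
$$
N_p(t,\F)\ge(s+K^{-p})\log_2t-O(1).
$$
\end{enumerate}
\end{theorem}

For example, all self-dual rules have critical probability $1/2$. Hence the information bound is attained in a bounded number of stages even if nothing else is known about the rule. The additive constants in our upper bounds are large, and we do not estimate $p(s)$ in Theorem~\ref{main}.

The substance of Theorem~\ref{main} is its first part. The strategy begins with tests that waste no information under any rule of $\F$. They either separate the defects or leave $t^{\theta}$ times fewer candidates than their number would suggest, for a constant $\theta>0$. After fixing notation in Section~\ref{Pre}, we show in Section~\ref{Hyp} how to finish in both cases. The initial tests are constructed in Section~\ref{Known} for a known rule and in Section~\ref{Unknown} for a family. Section~\ref{Low} contains the lower bounds.

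Layers and separating colourings are taken from \cite{DVPS}. The comparison of a constant-weight code with independent tests of critical density appears in \cite{V20}, and learning through coarsenings of the unknown function appears in \cite{D03}.

\section{Preliminaries}\label{Pre}

We write $\log$ for $\log_2$ and $h$ for the binary entropy. Adding dummy elements, we assume in the upper bounds that $t=2^L$, and we identify elements with $L$-bit strings. We may assume that $L$ is large in terms of $s$, since otherwise all $O(1)$ pools can be tested at once. A rule is identified with its multilinear extension. Thus, for $u\in[0,1]^s$, the value $f(u)$ is the probability of outcome $1$ when the defects enter the pool independently with probabilities $u_1,\ldots,u_s$. The derivatives $\partial_if$ are nonnegative on $[0,1]^s$ and positive on $(0,1)^s$.

After some tests, let $E_f\subseteq[t]^s$ be the set of tuples $x$, repetitions allowed, for which $F_{f,x}$ agrees with all outcomes. This is the (ordered) hypergraph of candidates. Its \textit{density} is $\rho_f\eq|E_f|/t^s$.

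Consider a partition of $[t]$ into \textit{cells}. A cell $C$ is \textit{active} if some union $A$ of other cells, called a \textit{witness}, satisfies $F(A)=0$ and $F(A\cup C)=1$. To \textit{inspect} a partition is to test all unions of cells in one stage. We use four facts.

\begin{enumerate}
\item[(F1)] An active cell contains a defect. In any refinement it has an active subcell, as one sees by adding its subcells to the witness one by one.
\item[(F2)] If all active cells are singletons, inspection determines $F$. Indeed, any pool lies between two unions of cells that differ only in inactive cells, and $F$ is monotone.
\item[(F3)] If $s$ cells are active, each contains exactly one defect. Inspection gives $f\in\F$ and an order $V_1,\ldots,V_s$ of these cells such that $F=F_{f,x}$ with $x_i\in V_i$. If $A$ is a witness of $V_i$, the test $A\cup(V_i\cap Q)$ tells whether $x_i\in Q$.
\item[(F4)] Suppose that only active cells are subdivided, and each gets exactly one active subcell. Then no other cell becomes active. Indeed, by adding and removing inactive subcells, its witness could be turned into a union of old cells.
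\end{enumerate}

We also use Hoeffding's inequality \cite{H}. A sum of $m$ independent variables, each ranging in an interval of length $l$, exceeds its mean by $\Delta$ or more with probability at most $\exp(-2\Delta^2/(ml^2))$. The same holds for deviations below the mean.

\section{Hypergraph approach to completing the search}\label{Hyp}

Separated defects can be found at the cost given by the number of candidates.

\begin{lemma}\label{read}
In the situation of (F3), suppose that $x$ belongs to a known set $E\subseteq[t]^s$. Suppose that membership in $E$ does not depend on some $b\eq\lceil\log(sL+1)\rceil$ fixed bits of each coordinate. Then $x$ can be found with $\log|E|+2s$ tests in $2s$ stages.
\end{lemma}

\begin{IEEEproof}
Let $x_1,\ldots,x_{i-1}$ be found, and let $P(v)$ be the conditional probability of $x_i=v$ under the uniform distribution on $E$. Put
$$
K_j\eq\{v:2^{-j-1}<P(v)\le2^{-j}\}.
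$$
Only $b\le j\le sL$ can occur, and $\sum_j|K_j|2^{-j}\le2$. Cut $K_j$ into $\lceil|K_j|2^{b-j}\rceil$ groups of size at most $2^{j-b}$. There are at most $2^{b+1}+sL+1\le2^{b+2}$ groups in all. One stage of $b+2$ tests finds the group of $x_i$, and another stage of $j-b$ tests finds $x_i$. This is at most $2-\log P(x_i)$ tests. It remains to sum over $i$.
\end{IEEEproof}

\begin{lemma}\label{finish}
Suppose that $N\le L/(64s)$ tests have been made, and that membership in their pools depends only on the last $\lfloor L/4\rfloor$ bits. Let $0<\theta\le1/(64s)$ depend only on $s$. Assume that one of the following holds:
\begin{enumerate}
\item[(A)] a partition into $s$ active cells is known, and $\rho_f\le2^{-N+O(1)}$ for all $f\in\F$;
\item[(B)] $\rho_f\le2^{-N-\theta L}$ for all $f\in\F$.
\end{enumerate}
Then $F$ can be found with $sL+O(1)$ tests in total, using $O(s\log s+\log(1/\theta))$ further stages. The constant in the last bound is absolute.
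\end{lemma}

\begin{IEEEproof}
Below, $E_f$ and $\rho_f$ refer to the first $N$ tests. In case (A) inspect the partition and apply Lemma~\ref{read} to $E_f$.

In case (B) we refine a partition in rounds. Every cell $C$ has a \textit{depth} $\lambda(C)$, and its elements share their first $\lambda(C)$ bits. Start by inspecting the single cell $[t]$ of depth $0$. A round has a parameter $\delta\ge1$ and treats all active cells $C$ of depth $\lambda<L$ in parallel. Let $d=\min(\delta,L-\lambda)$, let $A$ be a witness of $C$, and put $F_A(T)\eq F(A\cup T)$.

\textbf{First stage:}
For $j\in[d]$ find $z_j=F_A(T_j)$, where $T_j$ consists of the elements of $C$ whose bit $\lambda+j$ is $1$. Let $B_j$ be the set of elements of $C$ whose bits $\lambda+1,\ldots,\lambda+j$ are $z_1,\ldots,z_j$, and let $B_0=C$.

\textbf{Second stage:}
Find $F_A(B_d)$. If it is $1$, we have a \textit{success}. Split $C$ into the active cell $B_d$ of depth $\lambda+d$ and the cell $C\setminus B_d$ of depth $\lambda$.

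\textbf{Third stage:}
Otherwise we have a \textit{failure}. With $d-1$ tests find $j$ such that $F_A(B_{j-1})=1$ and $F_A(B_j)=0$. Split $C$ into four cells of depth $\lambda$ according to membership in $B_{j-1}$ and in $T_j$.

\textbf{Fourth stage:}
Discard empty cells and inspect the new partition.

A failure produces at least two active subcells. Indeed, suppose that $C'$ is the only one. Then a union $T$ of subcells has $F_A(T)=1$ exactly when $C'\subseteq T$. So $C'\subseteq B_{j-1}$, and bit $\lambda+j$ equals $z_j$ on $C'$. This gives $C'=B_j$, contradicting $F_A(B_j)=0$. By (F1), there are fewer than $s$ failures in all.

We stop when $s$ cells are active or all active cells have depth $L$. Divide the rounds into \textit{epochs}, closing an epoch whenever the number of active cells increases. Let $\tau$ be the sum of the parameters $\delta$ of the earlier rounds of the current epoch. Let $\tau^*$ be the largest value that $\tau$ has had in a closing round so far (initially $0$). We take
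$$
\delta=\beta+\left\lfloor\frac\tau4\right\rfloor,\qquad
\beta=\max\left(\left\lfloor\frac{\theta L}{2s}\right\rfloor,\left\lfloor\frac{\tau^*}{8s}\right\rfloor\right).
$$
In a non-closing round, each treated cell is replaced as an active cell by its $B_d$. Hence, whenever a round is performed, $\tau<L$ and all active cells have depth at least $\tau$.

Let us count the rounds. After the first round of an epoch $\tau=\beta$, and then $\tau$ grows by a factor of at least $5/4$ per round. In the closing round $\tau\le16s\beta'$, where $\beta'\ge\beta$ is the next value of $\beta$. So a closed epoch has $O(\log(16s\beta'/\beta))$ rounds, and a final unclosed one has $O(1+\log(L/\beta))$. There are at most $s$ epochs, and the sum telescopes to $O(s\log s+\log(1/\theta))$. In particular, all second and fourth stages together take $O(1)$ tests.

Charge $d$ tests for a success and $2d$ for a failure. Let $M$ be the total charge and $\Lambda$ the sum of the depths of the active cells. A success does not decrease $\Lambda-M$, and increases it by at least $\tau$ if both subcells are active. A failure increases it by at least $\tau-2\delta\ge\tau/2-2\beta$. By (F4), in every closing round some cell gets two active subcells. Therefore, at the end, $\Lambda-M\ge\tau^*/2-2s\beta$, and
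\begin{equation}\label{charge}
M\le\Lambda+\theta L-\tau^*/4.
\end{equation}
There are three ways to stop.

1) Fewer than $s$ cells are active. Then $F$ is known by (F2), and $N+M\le N+(s-1)L+\theta L\le sL$.

2) There are $s$ active cells, all of depth at most $L/2$. Take $f$ from (F3), and let $E$ consist of the tuples of $E_f$ that have the known prefixes. Then $\log|E|\le sL-\Lambda-N-\theta L$, and the bits between positions $L/2$ and $3L/4$ are unconstrained. Lemma~\ref{read} and (\ref{charge}) give $sL+O(1)$ tests in total.

3) There are $s$ active cells, and some depth exceeds $L/2$. All epochs are closed, and in each of them the parameters $\delta$ sum to at most $2\tau^*+\theta L/(2s)$. Hence $L/2<2s\tau^*+\theta L/2$, so $\tau^*/4>L/(32s)\ge N+\theta L$. Now (\ref{charge}) gives $N+M\le\Lambda$. Read the remaining $sL-\Lambda$ bits of the defects in one stage.
\end{IEEEproof}

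\section{Optimal searching with a known rule}\label{Known}

The initial tests come from a concatenated construction. Its inner part is a random experiment whose size does not depend on $t$.

\subsection{Paths}

Give each of the $s$ defects an independent uniform \textit{label} from a finite set $[q]$. A \textit{step} is a function $u$ from labels to $[0,1]$. In this step the $i$-th defect, with label $c_i$, draws a fresh bit $b_i$ of mean $u_i\eq u(c_i)$. The outcome is $f(b_1,\ldots,b_s)$, and $b_i$ is appended to $c_i$.

A \textit{path} of length $D$ consists of $q$, a sequence of $D$ steps, and a prescribed outcome for each step. Probabilities at a step are conditioned on all earlier outcomes being the prescribed ones. Put
$$
P_f(u)\eq\E f(u_1,\ldots,u_s).
$$
The step is \textit{fair} if $P_f(u)=1/2$. Its \textit{sensitivity} is
\begin{align}
\kappa_f(u)&\eq2\sum_{i=1}^s\E\bigl[u_i(1-u_i)\,\partial_if(u_1,\ldots,u_s)\bigr]\notag\\
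&=2\,\frac{d}{d\varepsilon}P_f\bigl(u+\varepsilon u(1-u)\bigr)\Big|_{\varepsilon=0}.\label{kappa}
\end{align}
The variable $W\eq\sum_i(b_i-u_i)$ satisfies $\E W=0$ and $2\E[Wf(b)]=\kappa_f(u)$. Hence in a fair step
\begin{equation}\label{drift}
\E[W\mid f(b)=1]=-\E[W\mid f(b)=0]=\kappa_f(u).
\end{equation}

A path is \textit{admissible} for a family $\G$ if, for every $f\in\G$, all its steps are fair and have positive sensitivity. We write $\mu_f$ for the joint law of the $s$ final labels given all prescribed outcomes.

\subsection{Concatenation}

We run a path in many layers at once. A weight constraint guarantees that the prescribed outcomes appear in some layers unless very few candidates remain.

\begin{lemma}\label{concat}
Let a path of length $D$ be admissible for $\G$, with all sensitivities at least $\kappa$, and let $n\ge(4s/\kappa)^2$. There is a procedure of at most $D$ stages which uses at most $4^Dn(\log q+4)$ tests and at most that many bits of each element. It either aborts or gives $n$ labellings of $[t]$, in each of which the pools defined by the $D$ appended bits had the prescribed outcomes.

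Let $N$ be the number of tests made, let $f\in\G$, and put $C=2^{s(D+1)}$.
\begin{enumerate}
\item After an abort, $\rho_f\le C2^{-N}\exp(-\kappa^2n/(32s^2))$.
\item Otherwise, for any event $\mathcal A$ concerning the labels of a tuple in the $n$ labellings, the tuples of $E_f$ satisfying $\mathcal A$ have density at most $C2^{-N}\mu_f^{\otimes n}(\mathcal A)$. In particular, $\rho_f\le C2^{-N}$.
\end{enumerate}
Moreover, $u(c)=1$ forces an element with label $c$ into the pool, and $u(c)=0$ forces it out.
\end{lemma}

\begin{IEEEproof}
Start with $n_0=4^Dn$ layers. Read $\lceil n_0\log q\rceil$ bits of an element as an integer modulo $q^{n_0}$. This gives its initial labels in all layers. For a uniformly random element, each label vector has probability at most $2q^{-n_0}$.

\textbf{Stage $k$, $1\le k\le D$:}
There are $m=4^{D-k+1}n$ current layers. Let $u$ be the $k$-th step. For an element with labels $c^1,\ldots,c^m$ in these layers, let $\pi$ be the product distribution on $\{0,1\}^m$ with means $u(c^j)$. Call a word $b$ \textit{balanced} if
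$$
\Bigl|\sum_{j=1}^m\bigl(b^j-u(c^j)\bigr)\Bigr|\le\sqrt m.
$$
By Chebyshev's inequality, balanced words have $\pi$-measure at least $3/4$. Therefore
$$
\sum_{b\text{ balanced}}\lfloor2^{m+2}\pi(b)\rfloor\ge3\cdot2^m-2^m=2^{m+1}.
$$
So there is a map from $\{0,1\}^{m+1}$ to balanced words under which each $b$ has probability at most $2\pi(b)$. Fix such a map for every label vector, and apply it to $m+1$ unused bits of the element. The pool of layer $j$ consists of the elements with $b^j=1$.

Test these $m$ pools. If fewer than $m/4$ of them have the prescribed outcome, abort. Otherwise keep the first $m/4$ layers that have it.

The bounds on tests and bits are immediate. The last assertion holds because words with $\pi(b)=0$ are never used.

To estimate densities, fix the observed outcomes. They determine which layers were used at each stage. In the \textit{ideal model} these layers undergo the same steps, but with uniform initial labels and with each $b$ drawn from $\pi$. For a uniform tuple in $[t]^s$, every array of labels is at most $C$ times as likely as in the ideal model.

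In the ideal model the layers are independent. In each layer all outcomes, except possibly the last one, are the prescribed ones. By fairness, the observed outcomes have probability exactly $2^{-N}$. Given them, the layers are still independent, and those kept after stage $D$ have law $\mu_f$. This proves 2).

Suppose that we abort at a stage with $m$ layers, and let $W_j\in[-s,s]$ be the variable $W$ of layer $j$ at this stage. By (\ref{drift}), the conditional mean of $\sum_jW_j$ in the ideal model is at least $\kappa m/2$ in absolute value. On the other hand, every actual tuple has $|\sum_jW_j|\le s\sqrt m\le\kappa m/4$, since its words are balanced. By Hoeffding's inequality, this event has conditional ideal probability at most $\exp(-\kappa^2m/(32s^2))$. This proves 1).
\end{IEEEproof}

\subsection{A separating path}

For each $i$ choose $A_i\subseteq[s]\setminus\{i\}$ such that $f(1_{A_i})=0$ and $f(1_{A_i\cup\{i\}})=1$. Let $u^{i,\xi}\in[0,1]^s$ equal $1$ on $A_i$, $\xi$ at $i$, and $0$ elsewhere. For $q=s$ we regard a vector of $[0,1]^s$ as a step that depends only on the initial label.

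Call a path with $q=s$ \textit{separating} if, for every $i\in[s]$ and $y\in\{0,1\}$, it has a step of the form $u^{i,\xi}$ with prescribed outcome $y$. Suppose that Lemma~\ref{concat} is applied to such a path and does not abort. Let $V_1,\ldots,V_s$ be the classes of initial labels in one surviving layer, and let $A=\bigcup_{j\in A_i}V_j$. Some pool containing $A$ was negative, and some pool contained in $A\cup V_i$ was positive. By monotonicity, all $s$ cells $V_i$ are active, whatever the true function $F$ is.

\begin{lemma}\label{sep}
Every rule $f$ has a separating path that is admissible for $\{f\}$, has length $O(s\log s)$, and has all sensitivities at least $2^{-O(s\log s)}$. The constants are absolute.
\end{lemma}

\begin{IEEEproof}
Let $G$ be the event that, for all $i$, the $i$-th defect has initial label $i$. At first $\Pr(G)=s^{-s}$. Given $G$, a step $u\in[0,1]^s$ has outcome $1$ with probability $f(u)$, and $f(u^{i,\xi})=\xi$. We treat the $2s$ pairs $(i,y)$ in turn. For the current pair we add steps as follows, using the continuity of $P_f$, until case a) occurs.

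a) If $P_f(u^{i,1/4})\le1/2\le P_f(u^{i,3/4})$, take a fair step $u^{i,\xi}$ with $1/4\le\xi\le3/4$ and prescribe $y$. By Bayes' formula, $\Pr(G)$ is multiplied by at least $1/2$.

b) If $P_f(u^{i,1/4})>1/2$, take a fair step $u=vu^{i,1/4}$ with $0<v<1$ and prescribe $0$. Since $f(u)\le1/4$, the probability of $G$ is multiplied by at least $3/2$.

c) If $P_f(u^{i,3/4})<1/2$, take a fair step $u=1-v(1-u^{i,3/4})$ with $0<v<1$ and prescribe $1$. Since $f(u)\ge3/4$, the probability of $G$ is again multiplied by at least $3/2$.

Case a) occurs at most $2s$ times, so $\Pr(G)\ge(4s)^{-s}$ throughout. As $\Pr(G)\le1$, cases b) and c) occur at most $s\log_{3/2}(4s)$ times. Hence the construction ends after $O(s\log s)$ steps.

In case b) the outcome $1$ has probability at most $sv$, and in case c) so does the outcome $0$. Thus $v\ge1/(2s)$. Therefore, in all three cases, on $G$ we have $u_i(1-u_i)\ge1/(16s)$. Also on $G$, the derivative $\partial_if(u)$ is at least the probability that the other bits form the indicator of $A_i$, which is at least $(2s)^{-s}$. The $i$-th term of (\ref{kappa}) now gives
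$$
\kappa_f(u)\ge(4s)^{-s}(2s)^{-s}/(8s).
$$
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{known}]
Apply Lemma~\ref{concat} to this path, using the last bits of the elements and
$$
n=\left\lfloor\frac{L}{64s\,4^D(\log s+4)}\right\rfloor.
$$
An abort gives case (B) of Lemma~\ref{finish} with $\theta=2^{-O(s\log s)}$. Otherwise case (A) holds. Either way we use $O(s\log s)$ stages and $sL+O(1)$ tests.
\end{IEEEproof}

\section{Searching with an unknown rule}\label{Unknown}

Let $\G$ be a family with a common critical probability $w$. A step now has to be fair for all rules at once, and continuity alone no longer provides such steps. We show that admissible paths either tell two rules apart through the labels of single defects, or cannot tell them apart at all.

\subsection{Statistics and their moments}

For $f\in\G$ define coefficients $a(f,S)$, $\emptyset\ne S\subseteq[s]$, by
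$$
f(w+z_1,\ldots,w+z_s)=\frac12+\frac12\sum_{S\ne\emptyset}a(f,S)z^S,
$$
where $z^S=\prod_{i\in S}z_i$. Let $\S_k$ be the set of pairs $(f,S)$ with $|S|=k$ and $a(f,S)\ne0$.

A \textit{statistic} is a real function $\phi$ of the final label of a path admissible for $\G$. Its \textit{moments} are
$$
m_\phi(f,S)\eq\E_{\mu_f}\prod_{i\in S}\phi(c_i),
$$
and $|S|$ is the \textit{order} of the moment. For a step appended to this path,
\begin{equation}\label{prob}
P_f(w+\phi)=\frac12+\frac12\sum_{S\ne\emptyset}a(f,S)\,m_\phi(f,S).
\end{equation}

Two admissible paths can be \textit{joined}: we run one after the other on independent labels. The result is admissible, and its law $\mu_f$ is the product of the two laws. Unless stated otherwise, sums and products of statistics are formed from independent copies on the joined path. Then $m_{\phi\psi}=m_\phi m_\psi$, multiplying $\phi$ by a number $j$ multiplies $m_\phi(f,S)$ by $j^{|S|}$, and
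\begin{equation}\label{conv}
m_{\phi+\psi}(f,S)=\sum_{T\subseteq S}m_\phi(f,T)\,m_\psi(f,S\setminus T).
\end{equation}

The single step $u\equiv w$ is admissible with either prescribed outcome. Let $\psi_+$ and $\psi_-$ be the statistic $(b-w)/(w(1-w))$ for the outcomes $1$ and $0$, respectively. The expansion of $f$ gives
$$
m_{\psi_\pm}(f,S)=\pm a(f,S),\qquad S\ne\emptyset.
$$

Call a statistic \textit{$k$-flat} if its moments of orders $1,\ldots,k-1$ vanish for all $f\in\G$. Every statistic is $1$-flat. Suppose that $\zeta_r$ is an $r$-flat statistic with moments $-1$ on $\S_r$. For an $r$-flat $\phi$, let $\eta$ be an independent copy of $\zeta_r\phi$, and consider the operation
\begin{equation}\label{flatten}
\phi\ \longmapsto\ \psi_+\cdot(\phi+\eta).
\end{equation}
The sum $\phi+\eta$ is $r$-flat, and its moments vanish on $\S_r$. The factor $\psi_+$ annihilates the other moments of order $r$. So the result is $(r+1)$-flat. The next lemma supplies $\zeta_r$.

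\begin{lemma}\label{filter}
For every $k\in[s]$ and every function $H:\mathbb R\setminus\{0\}\to\mathbb R$, there is a $k$-flat statistic whose moments on $\S_k$ equal $H(a(f,S))$.
\end{lemma}

\begin{IEEEproof}
We use induction on $k$. Let $Z$ be the set of functions on $\S_k$ that arise as moments of $k$-flat statistics. It is closed under sums, pointwise products, multiplication by nonnegative numbers, and multiplication by $\pm a$. Since $a$ takes finitely many values on $\S_k$, none of them zero, every $H(a)$ is a polynomial in $a$ without constant term. So $Z$ is closed under multiplication by every $H(a)$. Taking $H=-1$, we see that $Z$ is a linear space. It suffices to find a nowhere vanishing function in $Z$, because the constant $1$ is a polynomial in it without constant term.

The statistics $\chi_\pm\eq\psi_+\psi_\pm$ have moments $\pm a^2$. Let $\phi$ be the sum, over $j=1,\ldots,k$, of $\binom kj$ independent copies of $j\chi_\pm$, the subscript being the sign of $(-1)^{k-j}$. Define $\phi'$ in the same way with opposite subscripts.

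Fix $f$, and consider $M_\phi=\sum_Sm_\phi(f,S)z^S$ in the ring of polynomials modulo $z_1^2,\ldots,z_s^2$. By (\ref{conv}), adding statistics multiplies these polynomials. Put $U=\sum_{S\ne\emptyset}a(f,S)^2z^S$ and
$$
R\eq\ln(1+U)-\ln(1-U)=2(U+U^3/3+\cdots),
$$
where the series are finite. Then
$$
\ln M_\phi-\ln M_{\phi'}=\sum_{j=1}^k(-1)^{k-j}\binom kjR(jz).
$$
The sum $\sum_j(-1)^{k-j}\binom kjj^r$ equals $0$ for $1\le r<k$ and $k!$ for $r=k$. The coefficient of $z^S$ in $R$ is at least $2a(f,S)^2$. Hence the moments of $\phi$ and $\phi'$ agree in orders below $k$ and differ everywhere on $\S_k$.

For $r=1,\ldots,k-1$ apply (\ref{flatten}) to both statistics, with the same $\eta$. This is possible because their moments of order $r$ agree and $\zeta_r$ exists by induction. Each application preserves the agreement below order $k$ and multiplies the difference in order $k$ by $a$. In the end both statistics are $k$-flat. The difference of their moments is a nowhere vanishing element of $Z$.
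\end{IEEEproof}

\subsection{Colours}

Give pairs $(f,i),(g,j)\in\G\times[s]$ the same \textit{colour} if, for every path admissible for $\G$, the law of $c_i$ under $\mu_f$ equals the law of $c_j$ under $\mu_g$. Joining finitely many paths, we obtain one path $\Gamma$ on which different colours have different laws.

Given $n$ labels of $\Gamma$, define their \textit{apparent colour} as the colour whose law is nearest in total variation to their empirical distribution, with ties broken in a fixed way. By Hoeffding's inequality, under $\mu_f^{\otimes n}$ the apparent colour of the $i$-th defect is the colour of $(f,i)$, except with probability exponentially small in $n$.

Although colours are defined by single labels, they control joint moments.

\begin{lemma}\label{root}
For every statistic $\phi_0$ and every $k\in[s]$, the number
$$
R_k(f,i)\eq\sum_{S\ni i,\ |S|=k}a(f,S)\,m_{\phi_0}(f,S)
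$$
depends only on the colour of $(f,i)$.
\end{lemma}

\begin{IEEEproof}
By Lemma~\ref{filter}, take a $k$-flat $\zeta$ with moments $a^{-(s-k+1)}$ on $\S_k$. We maintain two statistics $\phi$ and $\chi$ on the \textit{same} path, starting from $\phi=\chi=\zeta\phi_0$. For $i\in S$ put
$$
\nu(f,i,S)\eq\E_{\mu_f}\Bigl[\chi(c_i)\prod_{l\in S\setminus\{i\}}\phi(c_l)\Bigr].
$$
Initially $\nu$ vanishes for $|S|<k$ and equals $a^{-(s-k+1)}m_{\phi_0}$ on $\S_k$.

For $r=k,\ldots,s$ apply (\ref{flatten}) to $\phi$, and multiply $\chi$ by the same copy of $\psi_+$. This replaces $\nu(f,i,S)$ by
$$
a(f,S)\sum_{T:\ i\in T\subseteq S}\nu(f,i,T)\,m_\eta(f,S\setminus T).
$$
So $\nu$ stays zero for $|S|<k$ and is multiplied by $a$ for $|S|=k$. In the end all moments of $\phi$ of positive order vanish, and $\nu=m_{\phi_0}$ on $\S_k$.

For small $\varepsilon$ the step $u=w+\varepsilon\phi$ takes values in $(0,1)$, so its sensitivities are positive. By (\ref{prob}) it is fair for all rules of $\G$. Append it with prescribed outcome $1$. On the resulting admissible path consider the function
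$$
\chi(c)\,\frac{b-u(c)}{u(c)(1-u(c))}
$$
of the new label $(c,b)$. Its mean at the $i$-th defect under the rule $f$ is
$$
2\E\bigl[\chi(c_i)\,\partial_if(u_1,\ldots,u_s)\bigr]
=\sum_{S\ni i}a(f,S)\nu(f,i,S)\varepsilon^{|S|-1}.
$$
For every small $\varepsilon$ this mean depends only on the colour of $(f,i)$. Hence so does the coefficient of $\varepsilon^{k-1}$, which is $R_k(f,i)$.
\end{IEEEproof}

\begin{lemma}\label{alt}
Either some two rules of $\G$ have no colour in common, or some separating path is admissible for $\G$.
\end{lemma}

\begin{IEEEproof}
Suppose that every two rules share a colour. Let $n_f(\gamma)$ be the number of arguments of $f$ of colour $\gamma$. We first show that $n_f$ does not depend on $f$, by a double counting familiar from equitable partitions of graphs \cite{RSU}.

Let $\alpha$ be a real function on colours. Join $n$ copies of $\Gamma$, apply $\alpha$ to the apparent colour, and multiply this statistic by $\psi_+$. Apply Lemma~\ref{root}, sum over $k$, and let $n\to\infty$. We find that
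$$
\sum_{S\ni i}a(f,S)^2\prod_{l\in S}\alpha\bigl(\text{colour of }(f,l)\bigr)
$$
depends only on $\alpha$ and on the colour $\gamma$ of $(f,i)$. Differentiate with respect to $\alpha(\gamma')$ at $\alpha\equiv1$. Writing $S_{\gamma'}$ for the part of $S$ of colour $\gamma'$, we see that
$$
d(\gamma,\gamma')\eq\sum_{S\ni i}a(f,S)^2|S_{\gamma'}|
$$
is well defined. Summing over the arguments of one colour, we get for every $f\in\G$
\begin{align}
n_f(\gamma)\,d(\gamma,\gamma')&=\sum_Sa(f,S)^2|S_\gamma||S_{\gamma'}|\notag\\
&=n_f(\gamma')\,d(\gamma',\gamma).\label{double}
\end{align}

The hypergraph $\{S:a(f,S)\ne0\}$ on $[s]$ is connected. Otherwise $f$ would be a sum of two nonconstant functions of disjoint sets of arguments, and would take at least three values on $\{0,1\}^s$. If colours $\gamma,\gamma'$ meet in one of its edges, then $d(\gamma,\gamma')$ and $d(\gamma',\gamma)$ are positive. In that case (\ref{double}), applied to $f$ and to another rule $g$, gives
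$$
n_g(\gamma)/n_f(\gamma)=n_g(\gamma')/n_f(\gamma').
$$
So this ratio is constant on the colours of $f$. It is positive, since $f$ and $g$ share a colour. By symmetry, $f$ and $g$ have the same colours. Both have $s$ arguments, so $n_f=n_g$.

For any statistic $\phi_0$, the sum in (\ref{prob}) equals $\sum_kk^{-1}\sum_iR_k(f,i)$. By Lemma~\ref{root} it is therefore the same for all $f\in\G$. Thus, after any admissible path, the polynomial $P_f(u)$ does not depend on $f$. By (\ref{kappa}), neither does $\kappa_f(u)$. Take the path of Lemma~\ref{sep} for one rule of $\G$. By induction on its steps, it is admissible for all of $\G$.
\end{IEEEproof}

\subsection{The strategy}

\begin{IEEEproof}[Proof of Theorem~\ref{main}, part 1)]
Start with $\G=\F$ and proceed in phases. Colours are recomputed for the current $\G$ in each phase. Phase $j$ uses at most $\varepsilon_jL$ tests and at most $\varepsilon_jL$ previously unused bits, taken from the end of the elements. In Lemma~\ref{concat} we take $n$ as large as this budget allows. By Lemma~\ref{alt}, one of the following two phases is available.

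\textbf{Elimination phase:}
Suppose that $f,g\in\G$ have no common colour. Apply Lemma~\ref{concat} to $\Gamma$. If the procedure aborts, remove all rules from $\G$. Otherwise every element has $n$ labels and hence an apparent colour. Test the set of elements whose apparent colour is a colour of $f$. If the outcome is $0$, remove $f$ from $\G$; if it is $1$, remove $g$. Every tuple still consistent with the removed rule has a coordinate with a wrong apparent colour. This event has exponentially small probability in the sense of Lemma~\ref{concat}, 2).

\textbf{Separation phase:}
Otherwise apply Lemma~\ref{concat} to a separating path admissible for $\G$. If the procedure aborts, remove all rules from $\G$. If not, we have $s$ active cells.

We stop when $\G$ is empty or $s$ active cells are found. This takes at most $|\F|$ phases, each with a bounded number of stages.

For fixed outcomes, different phases constrain disjoint blocks of bits. So $\rho_f$ is a product of factors, one for each phase. Let phase $j$ make $N_j$ tests. By Lemma~\ref{concat}, its factor is at most $2^{-N_j+O(1)}$ for a rule that stays in $\G$. For a rule removed in this phase it is at most $2^{-N_j-\sigma\varepsilon_jL+O(1)}$. The constant $\sigma\in(0,1]$ can be chosen to depend only on $s$, since there are finitely many families $\G$. For a rule removed earlier the factor is at most $1$.

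Take $\varepsilon_1=1/(128s)$ and $\varepsilon_{j+1}=\sigma\varepsilon_j/4$. Then the total number $N$ of tests and the number of bits used are at most $L/(64s)$. The phases after the $j$-th make at most $\sigma\varepsilon_jL/3$ tests. Hence, for large $L$, every removed rule ends with
$$
\rho_f\le2^{-N-\theta L},\qquad\theta\eq\sigma\varepsilon_{|\F|}/2,
$$
and every other rule ends with $\rho_f\le2^{-N+O(1)}$. So case (A) or case (B) of Lemma~\ref{finish} holds, and that lemma completes the search. There are finitely many families $\F$, so the number of stages is bounded in terms of $s$.
\end{IEEEproof}

\section{Lower bounds on the number of stages}\label{Low}

Both arguments of this section use only instances with exactly $s$ defects.

\begin{IEEEproof}[Proof of Theorem~\ref{main}, part 2)]
Let $f,g\in\F$ have different critical probabilities. By compactness there is $\varepsilon\in(0,1)$ such that for all $v\in[0,1]$,
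\begin{equation}\label{gap}
h(f(v,\ldots,v))+h(g(v,\ldots,v))\le2(1-\varepsilon).
\end{equation}
Consider a $p$-stage strategy with at most $s\log t+r$ tests, where $r\ge0$. An adversary keeps a set $U$, initially $[t]$. At each stage it replaces $U$ by a largest subset whose elements belong to the same pools, and declares a pool positive exactly when it contains this subset. After $N$ tests we have $|U|\ge t2^{-N}$, and all tuples from $U$ are consistent with both rules.

Suppose that $|U|\ge2s^2/\varepsilon$ and that the next stage has $m$ tests. Draw $x$ uniformly from $U^s$. By (\ref{gap}), under one of the two rules the outcome vector of this stage has entropy at most $(1-\varepsilon)m$. Condition on the coordinates of $x$ being distinct, an event of probability at least $1-\varepsilon/2$. The entropy of the outcome vector is then at most
$$
\frac{1-\varepsilon}{1-\varepsilon/2}\,m\le(1-\varepsilon/2)m,
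$$
and the entropy of $x$ is at least $s(\log t-N)-1$. The later stages make at most $s\log t+r-N-m$ tests and determine $x$ up to order. Therefore
$$
\varepsilon m/2\le(s-1)N+r',\qquad r'\eq r+\log s!+1.
$$
So this stage multiplies $N+r'$ by at most $K\eq1+2s/\varepsilon$.

The strategy cannot finish while $|U|>s$. Consider the first moment when $|U|<2s^2/\varepsilon$. At that moment
$$
\log t-O(1)\le N\le K^pr'.
$$
Together with the information bound, this proves the claim.
\end{IEEEproof}

Finally, the number of stages in Theorem~\ref{known} must grow linearly in $s$ for some rules. A bound of this kind is due to Damaschke \cite{D03}; we include a short proof of the form we need. Let
$$
f=b_1\vee(b_2\wedge(b_3\vee(b_4\wedge\cdots))),
$$
let $t$ be large, and consider a $p$-stage strategy with at most $2s\log t$ tests. The adversary fixes the defects in pairs $(x_1,x_2),(x_3,x_4),\ldots$ Call a pool \textit{open} if, in every pair fixed so far, it contains the second element but not the first. The outcomes of all other pools are already determined.

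A random new pair leaves an open pool open with probability at most $1/2$. So some pair halves the number of open pools. When at most $\frac12\log t$ remain open, two unused elements belong to the same open pools, and this pair closes them all. Thus a stage of $m$ tests can be answered after fixing at most $2+\log(1+2m/\log t)$ pairs. The strategy cannot finish while $x_s$ is not fixed. By concavity,
$$
s/2\le p\bigl(2+\log(1+4s/p)\bigr),
$$
which gives $p>s/17$.

\end{document}
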